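# Superlinear convergence of the Krylov–Uzawa iteration for Stokes flow past screens

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Krylov–Uzawa iteration is studied on the operator level for the three-dimensional Stokes problem around screens, that is, obstacles of zero thickness. First it is shown that for smooth orientable screens, in free space or in a smooth container, the essential spectrum of the Schur complement is $\{1/2,3/4,1\}$, where $3/4$ is created by the edge. Then superlinear convergence is derived: the $k$th root of the error is $O(k^{-2/5})$. For a flat plate in free space this root decays faster than any power if the edge is smooth, whereas one corner makes the worst-case convergence linear. Among smooth connected orientable screens in free space, the circular disk is the only one for which the iteration always ends within three steps.

**Mathematics Subject Classification** 65J10 · 65F10 · 76D07

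## 1 Introduction

The Stokes problem

$$
\begin{cases}-\Delta\mathbf u+\nabla p=\mathbf f\\ \operatorname{div}\mathbf u=0\\ \mathbf u|_{\partial\Omega}=0\end{cases}\tag{1.1}
$$

is often posed in a domain $\Omega\subset\mathbf R^3$ around a plate, a fin or a sail, modelled by a surface with an edge. A standard way to solve (1.1) is the Krylov–Uzawa iteration [13], which is the conjugate gradient (CG) method for the Schur complement operator $S=\operatorname{div}\Delta^{-1}\nabla$.

Axelsson and Karátson [1] showed that this iteration converges superlinearly on bounded $C^3$ domains. The reason is that the essential spectrum of $S$ is then $\{1/2,1\}$, see [3,11]. They also argued that no such result is to be expected on non-smooth domains. Indeed, by Costabel, Crouzeix, Dauge and Lafranche [2], a plane corner or a straight edge of opening $\omega\in(0,2\pi)$ adds the interval $|\lambda-\frac12|\le|\sin\omega|/(2\omega)$ to the essential spectrum.

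The edge of a screen has opening $2\pi$. The domain is then not even Lipschitz, yet the above interval shrinks to a point. This paper asks whether superlinear convergence returns in this case. In the plane a crack adds nothing to the essential spectrum ([5], [2, Remark 3.4]). In space the variable along the edge may produce further spectrum, as pointed out in [2, Remark 4.2], and to our knowledge this contribution has not been determined.

We show that the edge of a smooth orientable screen contributes exactly one point, namely $3/4$. The eigenvalues approach it at the rate $O(j^{-2})$, and the $k$th root of the error is $O(k^{-2/5})$. In free space more can be said. For a flat plate with smooth edge the root is $O(k^{-N})$ for every $N$, while a corner of any opening in $(0,2\pi)\setminus\{\pi\}$ creates an interval of spectrum. For a circular disk the iteration gives the exact solution in three steps, and no other smooth connected orientable screen has this property. As in [1], the auxiliary Poisson problems are assumed to be solved exactly.

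The main tool is an estimate of the angles between holomorphic and antiholomorphic functions on the screen, measured in a nonlocal $H^{3/2}$ norm. It is modelled on the role of the Friedrichs operator in the plane Stokes problem [5,12,15], where the norm is that of $L^2$.

Sections 2 and 3 prepare the problem and the iteration. The spectrum is described in Sect. 4, and the convergence theorems follow in Sect. 5.

## 2 The Stokes problem around a screen

### 2.1 The domains and the Schur complement operator

Smooth means $C^\infty$. A *screen* is a compact, connected, orientable smooth surface in $\mathbf R^3$ with nonempty smooth boundary, called its edge. A *plate* is the closure of a bounded Lipschitz domain in the plane $x_3=0$. We consider two settings:

**(S)** $\Omega=D\setminus\Sigma_0$, where $D$ is $\mathbf R^3$ or a bounded connected smooth domain, and $\Sigma_0\subset D$ is a nonempty finite union of disjoint screens;

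**(P)** $\Omega$ is the complement of a plate in $\mathbf R^3$.

In both cases $\Omega$ is connected, and we put $\Sigma:=\partial\Omega$. The velocity space is the completion of $C_c^\infty(\Omega)^3$ in the norm $\|\nabla\mathbf v\|_{L^2}$, and $\mathbf f$ lies in its dual. The pressure space is $L^2(\Omega)$, with zero mean imposed if $\Omega$ is bounded. Elimination of $\mathbf u$ gives

$$
Sp=\tilde f,\qquad\text{where}\quad (Sp,p)=\sup_{\mathbf v\ne0}\frac{(p,\operatorname{div}\mathbf v)^2}{\|\nabla\mathbf v\|_{L^2}^2}\tag{2.1}
$$

and $\tilde f=\operatorname{div}\Delta^{-1}\mathbf f$. Let $S_\Sigma$ be the operator on $L^2(\mathbf R^3)$ defined in the same way for the open set $\mathbf R^3\setminus\Sigma$. In free space $S=S_\Sigma$. For bounded $D$, the operator $S$ is an orthogonal summand of $S_\Sigma$.

Hilbert spaces of complex functions will be regarded as real Hilbert spaces, and $\langle\cdot,\cdot\rangle$ denotes the bilinear duality pairing. For a bilinear form we write $a(t):=a(t,t)$. Constants $C$ may change from line to line.

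### 2.2 Reduction to the boundary

Let $\mathcal X$ be the space of distributions $t\in\dot H^{-1}(\mathbf R^3)^3$ supported in $\Sigma$, and let

$$
a(t):=\|\nabla\Delta^{-1}t\|_{L^2}^2,\qquad b(t):=\|Jt\|_{L^2}^2,\qquad Jt:=\operatorname{div}\Delta^{-1}t,
$$

where $\Delta^{-1}$ is now taken in $\mathbf R^3$. Then $a$ is the inner product of $\mathcal X$, and $\Theta:=J^*J$ satisfies $a(\Theta t,t')=b(t,t')$. With $r=|x-y|$ and $\mathbf e=(x-y)/r$, we have

$$
a(t,t')=\iint\frac{t(x)\cdot t'(y)}{4\pi r},\qquad (a-2b)(t,t')=\iint\frac{(\mathbf e\cdot t(x))(\mathbf e\cdot t'(y))}{4\pi r}.\tag{2.2}
$$

Equivalently, the kernel of $b$ is the Hessian of $r/8\pi$. We use $a$ for scalar densities as well.

**Lemma 2.1** *We have $I-S_\Sigma=JJ^*$. Hence $I-S_\Sigma$ and $\Theta$ are unitarily equivalent on the orthogonal complements of their kernels.*

**Proof** For $p\in L^2(\mathbf R^3)$ let $\mathbf w=\nabla\Delta^{-1}p$. Then $\|\nabla\mathbf w\|=\|p\|$, and $(\nabla\mathbf w,\nabla\mathbf v)=(p,\operatorname{div}\mathbf v)$ for all $\mathbf v\in\dot H^1(\mathbf R^3)^3$. By (2.1), $(S_\Sigma p,p)$ is the squared norm of the projection of $\mathbf w$ onto the closure of $C_c^\infty(\mathbf R^3\setminus\Sigma)^3$. The orthogonal complement of this subspace is $\Delta^{-1}\mathcal X$. Therefore

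$$
\|p\|^2-(S_\Sigma p,p)=\sup_{t\ne0}\frac{(p,Jt)^2}{a(t)}=a(J^*p).\qquad\square
$$

Note also that $S=I$ on $\Delta C_c^\infty(\Omega)$, so $1$ is an eigenvalue of infinite multiplicity.

### 2.3 Flat sets

Let $\Sigma$ be a closed, possibly unbounded, subset of the plane $x_3=0$. We identify this plane with $\mathbf C$, and a tangential density with $\tau=t_1+it_2\in\dot H^{-1/2}(\mathbf R^2)$. Let

$$
V\tau:=\frac1{4\pi|z|}*\tau,\qquad U\tau:=\frac{\bar z^2}{4\pi|z|^3}*\tau .
$$

The symbols of these operators are $1/(2|\xi|)$ and $-\bar\xi^2/(2|\xi|^3)$, where $\xi=\xi_1+i\xi_2$, and

$$
\bar\partial U=-\partial V.\tag{2.3}
$$

By (2.2), normal and tangential densities decouple. On the normal ones $\Theta=\frac12I$. On the tangential ones

$$
\Theta=\tfrac14(I+T),\qquad a(T\tau,\tau')=-\operatorname{Re}\langle U\tau,\tau'\rangle .\tag{2.4}
$$

The operator $T=T_\Sigma$ is self-adjoint, $\|T\|\le1$, and $T(i\tau)=-iT\tau$. Thus its spectrum is symmetric about $0$. Further, $T\tau=-\tau$ if and only if $\tau$ is divergence free, and $T\tau=\tau$ if and only if $i\tau$ is divergence free. In the setting (P) we obtain

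$$
\sigma(S)=\tfrac34+\tfrac14\sigma(T)\subset[\tfrac12,1].\tag{2.5}
$$

The origin of the value $3/4$ can be seen on the half-plane.

**Lemma 2.2** *If $\Sigma$ is a half-plane, then $0$ is an eigenvalue of $T$.*

**Proof** Let $\Sigma=\{x_1\ge0\}$, take $0\ne\chi\in C_c^\infty(0,\infty)$, and put $\hat\tau(\xi)=\chi(\xi_2)(\xi_2+i\xi_1)^{-1/2}$. Then $\tau\in\dot H^{-1/2}$ is supported in $\Sigma$. The Fourier transform of $U\tau$ is $\frac12\chi(\xi_2)(\xi_2-i\xi_1)^{-3/2}$, so $U\tau$ vanishes for $x_1>0$. Hence $T\tau=0$. $\square$

## 3 Background on the iteration

### 3.1 The Krylov–Uzawa iteration

The operator $S$ is coercive in both settings, by (2.5) and Theorem 4.1 below. The Krylov–Uzawa iterates $p_k$ are the CG iterates for (2.1), and each step requires one vector Poisson problem in $\Omega$. The associated velocity $\mathbf u_k$ solves $-\Delta\mathbf u_k+\nabla p_k=\mathbf f$ with zero boundary values. If $(\mathbf u^*,p^*)$ is the solution and $e_k:=p_k-p^*$, then

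$$
\|\nabla(\mathbf u_k-\mathbf u^*)\|_{L^2}=\|e_k\|_S=\min\{\|q(S)e_0\|_S:\ \deg q\le k,\ q(0)=1\},\tag{3.1}
$$

where $\|e\|_S^2=(Se,e)$. We measure convergence by

$$
R_k:=\sup_{e_0\ne0}\frac{\|e_k\|_S}{\|e_0\|_S},
$$

and call it superlinear if $R_k^{1/k}\to0$. We need two standard facts.

**Lemma 3.1** *We have $R_k=0$ if and only if $\sigma(S)$ has at most $k$ points. If $\sigma(S)$ contains an interval of positive length, then $\liminf R_k^{1/k}>0$.*

**Proof** The "if" part follows from (3.1). Now let $x_0,\dots,x_k\in\sigma(S)\subset(0,1]$ be distinct. Choose $e_0$ whose spectral measure, in the $S$-inner product, has mass $1/(k+1)$ in a small neighbourhood of each $x_i$. Shrinking the neighbourhoods gives $R_k^2\ge\min_q\frac1{k+1}\sum q(x_i)^2$. With the Lagrange basis polynomials $\ell_i$ we have $1=\sum q(x_i)\ell_i(0)$, hence

$$
R_k\ge\big((k+1)\max_i|\ell_i(0)|\big)^{-1}>0 .
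$$

For equidistant points in an interval of length $h$, we have $|\ell_i(0)|\le(k/h)^k/(i!(k-i)!)\le(2e/h)^k$. $\square$

### 3.2 Superlinear convergence for several clusters

Superlinear CG estimates in Hilbert space go back to [14] for one cluster of eigenvalues; for several clusters see [4] and [1, Sect. 3.2.2]. We use the polynomials of [1], but give more zeros to the clusters that converge more slowly.

**Theorem 3.1** *Let $\sigma(S)$ consist of a finite set, of points $\sigma_1,\dots,\sigma_s$, and of sequences $(\lambda_{\ell j})_{j\ge1}$ with $|\lambda_{\ell j}-\sigma_\ell|\le Cj^{-\alpha_\ell}$, where $\alpha_\ell>0$ $(\ell=1,\dots,s)$. Then*

$$
R_k^{1/k}=O(k^{-\alpha}),\qquad\text{where}\quad\frac1\alpha=\frac1{\alpha_1}+\dots+\frac1{\alpha_s}.
$$

**Proof** Let the finite set have $k_0$ points, and let $k_\ell=\lfloor\alpha(k-k_0)/\alpha_\ell\rfloor$. Let $q$ be the product of the factors $1-\lambda/x$, where $x$ runs over the finite set and over all $\lambda_{\ell j}$ with $j\le k_\ell$. Then $\deg q\le k$, and each factor is bounded on $\sigma(S)$ by a fixed constant.

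If $\lambda=\sigma_\ell$, or $\lambda=\lambda_{\ell i}$ with $i>k_\ell$, then the factor belonging to $\lambda_{\ell j}$ is $O(j^{-\alpha_\ell})$. Hence, by Stirling's formula,

$$
|q(\lambda)|\le C^k(k_\ell!)^{-\alpha_\ell}\le (C')^kk^{-\alpha k}.
$$

At the other points of $\sigma(S)$ we have $q=0$. Now apply (3.1). $\square$

## 4 The spectrum of the Schur complement operator

Throughout this section we assume (S). Let $\Sigma'$ be a slightly larger smooth surface containing $\Sigma$ in its interior, with unit normal $\mathbf n$. Let $\tilde H^s(\Sigma)$ be the space of $H^s$ distributions on $\Sigma'$ supported in $\Sigma$, with norm $\|\cdot\|_s$. It is dual to $H^{-s}(\Sigma)$, and $C_c^\infty(\operatorname{int}\Sigma)$ is dense in it. By the trace theorem, $\mathcal X=\tilde H^{-1/2}(\Sigma)^3$ with equivalent norms; see [10, Chap. 3].

We also use the following fact [7, Chap. 7]. If $\kappa(x,y)$ is smooth and $\kappa=O(r^{m+2})$, where $m\ge0$ is an integer, then the kernel $\kappa/r^3$ defines a classical pseudodifferential operator of order $-1-m$ on $\Sigma'$.

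We call an operator *negligible* if its singular values are $O(j^{-N})$ for every $N$. This property, like the property of having singular values $O(j^{-\alpha})$, is preserved by sums and by products with bounded operators.

### 4.1 A model problem

Write $t=\tau+\phi\mathbf n$ with $\tau$ tangential, and let

$$
\mathcal D\tau:=\operatorname{div}_\Sigma\tau-i\operatorname{div}_\Sigma(\mathbf n\times\tau),
$$

with distributional derivatives on $\Sigma'$. This operator is elliptic, and $\mathcal D(\mathbf n\times\tau)=i\mathcal D\tau$. Its kernel $\mathcal N$ on fields supported in $\Sigma$ is finite dimensional and consists of smooth fields. If $\pi_{\mathcal N}$ is the $L^2$ projection onto $\mathcal N$, then for all tangential $\tau\in\tilde H^s(\Sigma)^3$,

$$
\|\tau\|_s\le C_s\big(\|\mathcal D\tau\|_{s-1}+\|\pi_{\mathcal N}\tau\|_0\big).\tag{4.1}
$$

On $\mathcal Y:=\tilde H^{-3/2}(\Sigma;\mathbf C)$ define

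$$
W\psi(x):=\int\Big(c_0-\frac{|x-y|}{8\pi}\Big)\psi(y),\qquad\|\psi\|_W^2:=\langle W\psi,\bar\psi\rangle .
$$

The operator $W$ has order $-3$. If $\int\psi=0$, then $\|\psi\|_W$ is the $\dot H^{-2}(\mathbf R^3)$ norm of the layer $\psi$, which dominates a multiple of $\|\psi\|_{-3/2}$. We can therefore fix $c_0$ so large that $\|\cdot\|_W$ is an equivalent norm on all of $\mathcal Y$. Then $W:\mathcal Y\to H^{3/2}(\Sigma)$ is an isomorphism, and $b(\tau)=\|\operatorname{div}_\Sigma\tau\|_W^2$.

The model forms are

$$
\begin{aligned}a_0(t)&:=2\|\mathcal D\tau\|_W^2+\|\pi_{\mathcal N}\tau\|_0^2+a(\phi),\\ b_0(t)&:=\|\operatorname{Re}\mathcal D\tau\|_W^2+\tfrac12a(\phi).\end{aligned}\tag{4.2}
$$

Here $\|\mathcal D\tau\|_W^2=b(\tau)+b(\mathbf n\times\tau)$ and $\|\operatorname{Re}\mathcal D\tau\|_W^2=b(\tau)$. By (4.1), $a_0$ is an equivalent inner product on $\mathcal X$. Define $\Theta_0$ by $a_0(\Theta_0t,t')=b_0(t,t')$.

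**Lemma 4.1** *Let $E$ be either $a-a_0$ or $b-b_0$. Then*

$$
|E(t,t')|\le C\|t\|_{-3/2}\|t'\|_{-1/2}.\tag{4.3}
$$

*If $t$ and $t'$ are both tangential or both normal, then*

$$
|E(t,t')|\le C\|t\|_{-3/2}\|t'\|_{-3/2}.\tag{4.4}
$$

*If $\Sigma$ lies in a plane, then $E=0$.*

**Proof** The term with $\pi_{\mathcal N}$ is smoothing. We have

$$
\mathbf e\cdot\mathbf n=O(r),\qquad\mathbf n(x)-\mathbf n(y)=O(r),\qquad\mathbf n(x)\cdot\mathbf n(y)=1+O(r^2).
$$

By (2.2), the mixed parts of $E$ therefore have order $-2$, and the normal parts have order $-3$.

On tangential fields $b=b_0$. Apart from the smoothing term, the integrand of $a_0-a$ is $(4\pi r)^{-1}$ times

$$
\tau^\perp\cdot\tau'^\perp-(\mathbf e\cdot\tau)(\mathbf e\cdot\tau')-(\mathbf e\cdot\tau^\perp)(\mathbf e\cdot\tau'^\perp),\tag{4.5}
$$

where $\tau,\tau'$ are tangent at $x,y$, respectively, and $\tau^\perp=\mathbf n\times\tau$.

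For small $r$ let $O$ be the rotation about $\mathbf n(y)\times\mathbf n(x)$ that takes $\mathbf n(y)$ to $\mathbf n(x)$. It changes a unit tangent vector at $y$ by an $O(r)$ multiple of $\mathbf n(x)$ plus a vector of size $O(r^2)$. Thus replacing $\tau',\tau'^\perp$ by $O\tau',(O\tau')^\perp$ changes the coefficients of (4.5) by $O(r^2)$. After this replacement all four vectors are tangent at $x$, and (4.5) equals $(\mathbf e\cdot\mathbf n(x))^2\,\tau\cdot O\tau'$. Hence the coefficients of (4.5) are $O(r^2)$. They become smooth when multiplied by $r^2$, so this part also has order $-3$. This proves (4.3) and (4.4).

In the planar case $\mathcal N=\{0\}$ and all these remainders vanish. $\square$

### 4.2 Holomorphic functions and the edge subspace

By (4.1), the range $\mathcal R$ of $\mathcal D$ on the tangential part of $\mathcal X$ is a closed complex subspace of $\mathcal Y$. The rotation $\tau\mapsto\mathbf n\times\tau$ makes $\Sigma'$ a Riemann surface. The condition $\langle\mathcal D\tau,\bar f\rangle=0$ for all $\tau$ is the Cauchy–Riemann system for $f$. Thus, in the $W$-inner product,

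$$
\mathcal R^\perp=W^{-1}\mathcal O,\qquad\mathcal O:=\{f\in H^{3/2}(\Sigma):\ f\text{ is holomorphic in }\operatorname{int}\Sigma\}.
$$

Since $\Sigma$ has an edge, $\dim\mathcal O=\infty$.

Complex conjugation is a self-adjoint involution of the real Hilbert space $\mathcal Y$. As in the theory of two subspaces [6], we write it in block form on $\mathcal R\oplus\mathcal R^\perp$:

$$
\begin{bmatrix}T_0&G\\G^*&T_1\end{bmatrix},\qquad T_0^2+GG^*=I,\quad T_0G=-GT_1,\quad G^*G+T_1^2=I.\tag{4.6}
$$

Under the identification $f=W\psi$, the bilinear form of $T_1$ is $\operatorname{Re}\langle W^{-1}f,f'\rangle$ for $f,f'\in\mathcal O$. No formula for $W^{-1}$ is available on a general screen. The next proof avoids this by moving functions along the edge.

**Lemma 4.2** *The operator $T_1$ is negligible, and the embedding of $\mathcal R^\perp$ into $\tilde H^{-5/2}(\Sigma)$ has singular values $O(j^{-1})$.*

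**Proof** Each component of the edge has a collar in $\Sigma$ with a holomorphic coordinate $\zeta$, smooth up to the edge, in which it is the annulus $r_0<|\zeta|\le1$. The edge is $|\zeta|=1$. Let $\chi(|\zeta|)$ be a cutoff equal to $1$ near the edge and to $0$ near $r_0$, and put

$$
g_n:=\chi\,\zeta^n/n\qquad(n\ge1).
$$

We suppress the index that labels the finitely many collars. Harmonic extension maps $H^1$ of the circle into $H^{3/2}$ of the disk, so

$$
\Big\|\sum c_ng_n\Big\|_{H^{3/2}}\le C\|(c_n)\|_{\ell^2}.\tag{4.7}
$$

Let $f\in\mathcal O$ have Laurent coefficients $f_n$ in the collars. Write

$$
f=\sum_{n\ge1}c_ng_n+f^\infty,\qquad c_n=nf_n.\tag{4.8}
$$

The trace theorem gives $\|(c_n)\|_{\ell^2}\le C\|f\|_{H^{3/2}}$. Near the edge $f^\infty=\sum_{n\le0}f_n\zeta^n$, and this series converges for $|\zeta|>r_0$. Hence $f^\infty\in C^\infty(\Sigma)$. By the closed graph theorem, $f\mapsto f^\infty$ is bounded into every $H^N(\Sigma)$, so it is negligible as a map into $H^{3/2}(\Sigma)$.

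Choose a compactly supported smooth vector field $X$ on $\Sigma'$ that equals $\partial/\partial\arg\zeta$ on $\operatorname{supp}\chi$ in each collar. Its flow $\Phi_s$ preserves $\Sigma$. The operators $F_sf:=f\circ\Phi_s$ satisfy $F_sg_n=e^{ins}g_n$.

Let $W_s$ have the kernel $c_0-|\Phi_{-s}x-\Phi_{-s}y|/8\pi$. These are pseudodifferential operators of order $-3$ whose symbols depend smoothly on $s$. Thus $s\mapsto W_s$ is smooth in the norm of operators $\mathcal Y\to H^{3/2}(\Sigma)$. Since $W_s=F_{-s}WF_{-s}^{\,t}$, where $t$ denotes the transpose, each $W_s$ is invertible. Therefore $s\mapsto W_s^{-1}$ is also smooth in norm, and

$$
\langle W_s^{-1}g,h\rangle=\langle W^{-1}F_sg,F_sh\rangle.\tag{4.9}
$$

For $g=g_n$ and $h=g_m$, the right side is $e^{i(n+m)s}\langle W^{-1}g_n,g_m\rangle$. Differentiating $N$ times at $s=0$ gives

$$
|\langle W^{-1}g_n,g_m\rangle|\le C_N(n+m)^{-N}.
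$$

Such a matrix defines a negligible operator on $\ell^2$. With (4.8) this proves the first assertion.

For the second, replace $h$ by $F_{-s}h$ in (4.9) and differentiate once. For smooth $g$ and $h$ we get

$$
|\langle W^{-1}Xg,h\rangle|\le C\|g\|_{H^{3/2}}\|h\|_{H^{5/2}}.
$$

Since $Xg_n=ing_n$, this and (4.7) yield

$$
\Big\|W^{-1}\sum c_ng_n\Big\|_{-5/2}\le C\|(c_n/n)\|_{\ell^2}.
$$

The assertion again follows from (4.8). $\square$

**Lemma 4.3** *There is an $a_0$-orthogonal decomposition $\mathcal X=\mathcal E\oplus\mathcal E'$, invariant under $\Theta_0$, such that:*

*(i) the spectrum of $\Theta_0$ on $\mathcal E'$ is $\{0,\frac12\}$, and both eigenvalues have infinite multiplicity;*

*(ii) $\mathcal E$ is infinite dimensional, consists of tangential fields, and $\Theta_0-\frac14I$ is negligible on it;*

*(iii) the embedding of $\mathcal E$ into $\tilde H^{-3/2}(\Sigma)^3$ has singular values $O(j^{-1})$.*

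**Proof** We have $\Theta_0=\frac12I$ on normal fields, and $\Theta_0=0$ on divergence free tangential fields, in particular on $\mathcal N$. By (4.2), $\sqrt2\,\mathcal D$ maps the tangential fields with $\pi_{\mathcal N}\tau=0$ isometrically onto $\mathcal R$, and it transforms $\Theta_0$ into $\frac14(I+T_0)$.

By (4.6) and Lemma 4.2, $G$ has closed range and finite-dimensional kernel. Let $\mathcal E$ correspond to $\operatorname{ran}G$. On $\mathcal R\ominus\operatorname{ran}G=\ker G^*$ we have $T_0^2=I$, which gives (i). The identity $T_0G=-GT_1$ gives the invariance and (ii). Finally, $G\psi=\bar\psi-T_1\psi$, so (iii) follows from Lemma 4.2 and from (4.1) with $s=-3/2$. $\square$

### 4.3 The three clusters

**Theorem 4.1** *In the setting (S), the operator $S$ is coercive and*

$$
\sigma_{\rm ess}(S)=\{\tfrac12,\tfrac34,1\}.
$$

*The point $1$ is isolated in $\sigma(S)$. Let $\lambda_j'$ and $\lambda_j''$ be the eigenvalues in $0<|\lambda-\frac12|<\frac18$ and $0<|\lambda-\frac34|<\frac18$, respectively, repeated according to multiplicity and ordered by decreasing distance from the centre. Then*

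$$
|\lambda_j'-\tfrac12|\le Cj^{-1/2},\qquad|\lambda_j''-\tfrac34|\le Cj^{-2}.\tag{4.10}
$$

**Proof** By Lemma 2.1, the points $\frac12,\frac34,1$ correspond to the points $\frac12,\frac14,0$ for $\Theta$. We treat $\Theta$ first.

*The point $\frac12$.* Let $E_a$ and $E_b$ represent $a-a_0$ and $b-b_0$ in the inner product $a_0$. Then $\Theta-\Theta_0=E_b-E_a\Theta$. On a compact surface the embedding $\tilde H^{-1/2}\subset\tilde H^{-3/2}$ has singular values $O(j^{-1/2})$. By (4.3) the same holds for $\Theta-\Theta_0$. In particular, $\sigma_{\rm ess}(\Theta)=\{0,\frac14,\frac12\}$.

Let $q(x)=x(x-\frac14)(x-\frac12)$. By Lemma 4.3, $q(\Theta_0)$ is negligible. Hence $q(\Theta)$ has singular values $O(j^{-1/2})$, which gives the rate at $\frac12$.

*The point $0$.* The kernel of $\Theta_0$ consists of the divergence free tangential fields, and $\Theta$ vanishes on it too. On its orthogonal complement $\Theta_0$ is bounded below. Since $\Theta-\Theta_0$ is compact, $\Theta$ has closed range. Thus $0$ is isolated in $\sigma(\Theta)$.

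*The point $\frac14$.* Let $A=\Theta-\frac14I$ and $\|t\|^2=a(t)$. By Lemma 4.3, for $0<\eta<1$ there is a subspace $\mathcal E_\eta\subset\mathcal E$ of codimension $O(1/\eta)$ on which

$$
\|t_1\|_{-3/2}\le\eta\|t_1\|,\qquad\|(\Theta_0-\tfrac14I)t_1\|\le\eta^2\|t_1\|.
$$

The form of $A$ is $b-\frac14a$, and $t_1$ is tangential. Hence (4.3) and (4.4) give

$$
\|At_1\|\le C\eta\|t_1\|,\qquad|a(At_1,t_1)|\le C\eta^2\|t_1\|^2\qquad(t_1\in\mathcal E_\eta).\tag{4.11}
$$

By Lemma 4.3(i) and compactness, there is also a fixed subspace $\mathcal F\subset\mathcal E'$ of finite codimension on which $\|t_2\|\le C\|At_2\|$.

Let $0<\varepsilon<\delta$, and let $\mathcal U$ be the spectral subspace of $A$ for $[\varepsilon,\delta]$ or for $[-\delta,-\varepsilon]$. Suppose that $\mathcal U$ contains a unit vector $t=t_1+t_2$ with $t_1\in\mathcal E_\eta$ and $t_2\in\mathcal F$. Then $\|t_1\|\le C$, and $\kappa:=|a(At,t)|$ satisfies $\kappa\ge\varepsilon$ and $\|At\|^2\le\delta\kappa$. By (4.11),

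$$
\|t_2\|^2\le C\|At-At_1\|^2\le C(\delta\kappa+\eta^2),
$$

and therefore

$$
\kappa\le C(\eta^2+\eta\|t_2\|+\|t_2\|^2)\le C_1(\eta^2+\delta\kappa),
$$

with $C_1\ge1$ independent of $\varepsilon,\delta,\eta$.

Fix $\delta=\min\{\frac18,\frac1{2C_1}\}$. Then $\varepsilon\le2C_1\eta^2$, which is false for $\eta^2=\varepsilon/(4C_1)$. For this $\eta$ the space $\mathcal U$ meets $\mathcal E_\eta\oplus\mathcal F$ only in $0$, so $\dim\mathcal U=O(\varepsilon^{-1/2})$. This is the rate $O(j^{-2})$.

*Passage to $S$.* Since $S$ is a summand of $S_\Sigma$, we obtain (4.10), the isolation of $1$, and $\sigma_{\rm ess}(S)\subset\{\frac12,\frac34,1\}$. As $\Omega$ is connected, $S$ is injective, and hence coercive. For $D=\mathbf R^3$ the inclusion is an equality by Lemma 2.1.

For bounded $D$, take a singular Weyl sequence $t_j$ at $\vartheta\in\{\frac14,\frac12\}$ for the operator $\Theta$ of $\Sigma_0$ alone. The kernels (2.2) are smooth on $\Sigma_0\times\partial D$, so it is also such a sequence for the operator $\Theta$ of $\Sigma$. Then $Jt_j$ is, up to normalization, a singular Weyl sequence for $S_\Sigma$ at $1-\vartheta$. It tends to $0$ in $L^2(\mathbf R^3\setminus D)$, since the kernel of $J$ is smooth there and decays, with its derivatives, at least like $|x|^{-2}$. Hence $1-\vartheta\in\sigma_{\rm ess}(S)$. $\square$

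**Remark 4.1** The order $j^{-1/2}$ already occurs for a smooth wall. On a ball the eigenvalue $n/(2n+1)$ has multiplicity $2n+1$; for asymptotics on smooth domains see [8]. The faster decay stated for $d=3$ in [1, Theorem 5.1] is not compatible with these multiplicities, and we do not use it.

## 5 Convergence of the Krylov–Uzawa iteration

### 5.1 Smooth screens

We can now prove the main convergence theorem.

**Theorem 5.1** *In the setting (S), the Krylov–Uzawa iteration converges superlinearly. There is a constant $C$, depending only on $\Omega$, such that for all data, all initial guesses and all $k\ge1$,*

$$
\|\nabla(\mathbf u_k-\mathbf u^*)\|_{L^2}+\|p_k-p^*\|_{L^2}\le\big(Ck^{-2/5}\big)^k\,\|p_0-p^*\|_{L^2}.
$$

**Proof** By Theorem 4.1 we can apply Theorem 3.1 with $s=2$, $\alpha_1=\frac12$ and $\alpha_2=2$. The point $1$ goes into the finite set, and a finite cluster is completed by repeating its centre. Thus $1/\alpha=2+\frac12$. The estimate follows from (3.1) and the coercivity of $S$. $\square$

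### 5.2 Flat plates

A boundary point of a plate is a *corner* if the boundary near it consists of two $C^1$ arcs meeting at an interior angle $\omega\in(0,2\pi)\setminus\{\pi\}$. To treat corners we first pass to a sector.

**Lemma 5.1** *Let $\Sigma\subset\mathbf C$ be closed, let $\Sigma_j=j(\Sigma-x_0)$, and let $K$ be a closed sector of opening in $(0,2\pi)$. Suppose that each compact subset of $\operatorname{int}K$ lies in $\Sigma_j$ for large $j$, and that each compact subset of $\mathbf C\setminus K$ misses $\Sigma_j$ for large $j$. Then $\sigma(T_K)\subset\sigma(T_\Sigma)$.*

**Proof** Let $\Pi_j$ and $\Pi_K$ be the $a$-orthogonal projections of $\dot H^{-1/2}(\mathbf R^2)$ onto the densities supported in $\Sigma_j$ and $K$. For large $j$ we have $\Pi_j\tau=\tau$ if $\tau\in C_c^\infty(\operatorname{int}K)$, and $\Pi_j\tau=0$ if $V\tau\in C_c^\infty(\mathbf C\setminus K)$. These two classes are dense in the range and in the kernel of $\Pi_K$. Hence $\Pi_j\to\Pi_K$ strongly.

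The operator $T_{\Sigma_j}$ is the compression of $T_{\mathbf C}$ by $\Pi_j$, and it is unitarily equivalent to $T_\Sigma$. So, for real $\lambda$ and $\tau$ supported in $K$,

$$
\|(T_K-\lambda)\tau\|=\lim_j\|(T_{\Sigma_j}-\lambda)\Pi_j\tau\|\ge\operatorname{dist}(\lambda,\sigma(T_\Sigma))\,\|\tau\|.\qquad\square
$$

As for the corners in [2], we now use the Mellin transform. We do not know the Mellin symbol in closed form, but one limit of it will suffice.

**Lemma 5.2** *Let $K=\{|\arg z|\le\alpha\}$, where $0<\alpha<\pi$ and $\alpha\ne\pi/2$. Then $\sigma(T_K)$ contains an interval of positive length.*

**Proof** *The Mellin symbols.* Write $z=\varrho e^{i\theta}$ and $I_\alpha=[-\alpha,\alpha]$. For $-1<\operatorname{Re}\nu<0$, the Fourier transform of homogeneous functions and (2.3) give

$$
V(\varrho^{\nu-1}e^{in\theta})=v_n(\nu)\varrho^\nu e^{in\theta},\qquad U(\varrho^{\nu-1}e^{in\theta})=u_n(\nu)\varrho^\nu e^{i(n-2)\theta},
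$$

where

$$
v_n(\nu)=\frac{\Gamma(\frac{|n|+1+\nu}2)\,\Gamma(\frac{|n|-\nu}2)}{4\,\Gamma(\frac{|n|+1-\nu}2)\,\Gamma(\frac{|n|+2+\nu}2)},\qquad u_n(\nu)=-\frac{\nu+n}{\nu+2-n}\,v_n(\nu).\tag{5.1}
$$

Locally uniformly in $\nu$ we have $2|n|v_n\to1$ as $|n|\to\infty$. Thus these formulas define holomorphic families

$$
V_\nu,\,U_\nu:\ \tilde H^{-1/2}(I_\alpha)\to H^{1/2}(I_\alpha),
$$

and $V_\nu$ is Fredholm of index zero. On the line $L=\{\operatorname{Re}\nu=-\frac12\}$ all $v_n$ are positive, so $V_\nu$ is invertible there.

By the analytic Fredholm theorem, $g_\nu:=V_\nu^{-1}e^{-i\nu\theta}$ is meromorphic in the strip and has no poles on $L$. In $K$ we have $V(\varrho^{\nu-1}g_\nu)=\bar z^\nu$. By (2.3), the homogeneous function $U(\varrho^{\nu-1}g_\nu)$ is then holomorphic in $K$. Hence

$$
U_\nu g_\nu=m(\nu)e^{i\nu\theta}
$$

with a scalar meromorphic function $m$.

*The spectrum.* Let $\mathcal A$ be the space of densities $\tau$ supported in $K$ with $\partial V\tau=0$ in $\operatorname{int}K$. Its orthogonal complement is the closure of $\bar\partial C_c^\infty(\operatorname{int}K)$. For real $\psi_1,\psi_2$ we have $2\bar\partial(\psi_1+i\psi_2)=\nabla\psi_1+i\nabla\psi_2$. By Sect. 2.3, $T_K^2=I$ on this complement.

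The Mellin representation $\tau=\int_L\varrho^{\nu-1}\tau_\nu\,|d\nu|$ transforms $a(\tau)$ into $2\pi\int_L\langle V_\nu\tau_\nu,\bar\tau_\nu\rangle\,|d\nu|$. The elements of $\mathcal A$ are those with $\tau_\nu=\beta(\nu)g_\nu$ for a scalar function $\beta$. By (2.4), $V(T_K\tau)=-\overline{U\tau}$ in $K$. Thus $T_K$ acts on $\mathcal A$ by $\beta(\nu)\mapsto-\overline{m(\bar\nu)\beta(\bar\nu)}$, and $T_K^2$ is multiplication by the meromorphic function $M(\nu):=m(\nu)\overline{m(\bar\nu)}$. Therefore

$$
\sigma(T_K^2)=\{1\}\cup\operatorname{clos}M(L).\tag{5.2}
$$

*The limit $\nu\to0$.* Write $g_\nu=-2\nu h$ with $h=\sum h_ne^{in\theta}$. By (5.1), $v_0(\nu)=-\frac1{2\nu}+O(1)$ and $v_n(0)=\frac1{2|n|}$ for $n\ne0$. So $V_\nu^\circ h:=V_\nu h+h_0/(2\nu)$ extends holomorphically to $\nu=0$. With a scalar unknown $\kappa$, the equation for $g_\nu$ becomes

$$
2V_\nu^\circ h-\kappa=\frac{1-e^{-i\nu\theta}}\nu\quad\text{on }I_\alpha,\qquad h_0-\nu\kappa=1.\tag{5.3}
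$$

At $\nu=0$ this says that

$$
\sum_{n\ne0}\frac{h_n}{|n|}e^{in\theta}=i\theta+\text{const}\quad\text{on }I_\alpha,\qquad h_0=1.\tag{5.4}
$$

The system (5.3) has index zero. At $\nu=0$ it is injective, as one sees by pairing the homogeneous equation with $\bar h$. Hence its solution is holomorphic near $\nu=0$.

We claim that the solution of (5.4) is $h=\sqrt2\,e^{i\theta/2}(\cos\theta-\cos\alpha)^{-1/2}$ on $I_\alpha$, extended by zero. Mehler's integral for the Legendre polynomials gives $h_{-n}=h_{n+1}=P_n(\cos\alpha)$ for $n\ge0$. By their generating function, both $\sum_{n\ge1}h_ne^{in\theta}$ and $\sum_{n\le0}h_ne^{in\theta}$ equal $h/2$ for $|\theta|<\alpha$. Since $h_0=1$, the equality of these two sums is exactly the derivative of (5.4). This proves the claim.

Among the $u_n$, only $u_2(\nu)=-\frac1{2\nu}+O(1)$ has a pole at $0$. Consequently

$$
\lim_{\nu\to0}m(\nu)=h_2=P_1(\cos\alpha)=\cos\alpha .
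$$

*Conclusion.* Suppose that $M$ is constant on $L$. Then $M\equiv\cos^2\alpha>0$ by the identity theorem, and $T_K$ is invertible by (5.2). But Lemma 5.1, applied at a point of one of the sides of $K$, and Lemma 2.2 give $0\in\sigma(T_K)$. This contradiction shows that the connected set $M(L)\subset[0,1]$ is an interval of positive length. Since $\sigma(T_K)$ is symmetric about $0$, the assertion follows from (5.2). $\square$

**Theorem 5.2** *In the setting (P) we have $R_k\le2(3-2\sqrt2)^k$. Moreover:*

*(i) if the edge of the plate is smooth, then $R_k^{1/k}=O(k^{-N})$ for every $N$;*

*(ii) if the plate has a corner, then $\liminf R_k^{1/k}>0$.*

**Proof** The first estimate is the Chebyshev bound for the interval in (2.5).

In case (i), Lemma 4.1 gives $\Theta=\Theta_0$. By Lemma 4.3, $\sigma(S)$ consists of $\frac12,\frac34,1$ and of eigenvalues at distance $O(j^{-N})$ from $\frac34$. Apply Theorem 3.1 with $s=1$.

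In case (ii), Lemmas 5.1 and 5.2 and (2.5) show that $\sigma(S)$ contains an interval of positive length. Apply Lemma 3.1. $\square$

### 5.3 The circular disk

By Theorem 4.1 and Lemma 3.1, two steps never suffice for all data around a screen. Three steps can suffice.

**Theorem 5.3** *Let $\Sigma$ be a screen and $\Omega=\mathbf R^3\setminus\Sigma$. The Krylov–Uzawa iteration reaches the exact solution in at most three steps, for all data and all initial guesses, if and only if $\Sigma$ is a flat circular disk.*

**Proof** By Lemma 3.1 and Theorem 4.1, termination in three steps is equivalent to

$$
\sigma(S)=\{\tfrac12,\tfrac34,1\}.\tag{5.5}
$$

*The disk satisfies (5.5).* Let $\Sigma$ be a disk centred at $0\in\mathbf C$. Then $\Theta=\Theta_0$, the powers $z^n$ $(n\ge0)$ span a dense subspace of $\mathcal O$, and $W$ commutes with rotations. Hence $\langle W^{-1}z^n,z^m\rangle=0$ unless $n=m=0$. So $T_1$ vanishes on $\mathbf C\,W^{-1}z^n$ for $n\ge1$.

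The remaining line $\mathbf C\,W^{-1}1$ is invariant under conjugation, so $T_1$ preserves it and $G$ vanishes on it. Thus $T_0G=-GT_1=0$. This means that $\Theta=\frac14I$ on $\mathcal E$, and Lemma 4.3 gives (5.5).

*Condition (5.5) forces flatness.* Under (5.5) the form $c:=a-2b$ is nonnegative. Let $\phi,\psi\in C_c^\infty(\operatorname{int}\Sigma)$. The model form $a_0-2b_0$ vanishes on $\phi\mathbf n$ and on $\nabla_\Sigma\psi$. By (4.4) and the Cauchy–Schwarz inequality for $c$,

$$
|c(\nabla_\Sigma\psi,\phi\mathbf n)|\le C\|\psi\|_{-1/2}\|\phi\|_{-3/2}.
$$

The left side comes from a pseudodifferential operator of order $-1$, whose principal symbol must therefore vanish.

Let $\mathrm{II}$ be the second fundamental form at $y$, and let $w$ be the tangential part of $x-y$. Then $(x-y)\cdot\mathbf n(y)=\frac12\mathrm{II}(w,w)+O(|w|^3)$. By (2.2) and integration by parts, the principal symbol is the Fourier transform of

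$$
-\operatorname{div}_w\frac{w\,\mathrm{II}(w,w)}{8\pi|w|^3}=-\frac{\mathrm{II}(w,w)}{8\pi|w|^3}.
$$

Hence $\mathrm{II}\equiv0$, and the connected surface $\Sigma$ lies in a plane.

*A flat screen satisfying (5.5) is a disk.* Let $\mu\in\tilde H^{-1/2}(\Sigma)$ be the equilibrium measure, normalized by $V\mu=1$ on $\Sigma$. Its Newton potential is less than $1$ off $\Sigma$, and the maximum principle gives $\operatorname{supp}\mu=\Sigma$.

For a constant vector $\mathbf c$ in the plane, $a(\mu\mathbf c,\tau)=\int\tau\cdot\mathbf c$. This vanishes if $\tau$ or $i\tau$ is divergence free. Thus $\mu\mathbf c$ is orthogonal to the eigenspaces of $T$ for $\pm1$. By (5.5) and (2.5) it lies in $\ker T$, so $b(\mu\mathbf c,\cdot)=\frac14a(\mu\mathbf c,\cdot)$.

Let $\Psi:=|x|*\mu$, a $C^1$ function on the plane. Since the kernel of $b$ is the Hessian of $r/8\pi$, the last identity means that $\nabla^2\Psi=2\pi I$ in $\operatorname{int}\Sigma$. After a translation,

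$$
\Psi=\pi|x|^2+\text{const}\quad\text{on }\Sigma .
$$

Now $\partial_\theta\mu\in\mathcal Y$ has integral zero, and $W\partial_\theta\mu=-\partial_\theta\Psi/8\pi=0$ on $\Sigma$. As $W$ is injective, $\partial_\theta\mu=0$. Hence $\Sigma=\operatorname{supp}\mu$ is a disk or an annulus. For an annulus with hole $B$ we would have

$$
4\pi|B|=\int_{\partial B}\partial_\varrho\Psi=\int_B\Delta\Psi=4\pi\int_BV\mu<4\pi|B|,
$$

which is impossible. $\square$

**Remark 5.1** (i) For the disk, (5.5) gives $S^{-1}=\frac13(8S^2-18S+13I)$. Thus three plain Uzawa steps with the parameters $1,\frac43,2$ also give the exact solution. The last two numbers agree with the classical drags of the unit disk, $32/3$ edgewise and $16$ broadside [9, Art. 339], divided by the total mass $8$ of $\mu$.

(ii) We do not claim that the exponent $2/5$ in Theorem 5.1 is optimal. We also leave open whether a screen other than the disk can give termination for all data in a fixed number of steps larger than three.
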